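# Linear convergence of the piecewise Newton method to arbitrarily degenerate solutions of subanalytic order-convex equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The general theory of attraction of Newton-type methods to critical solutions of piecewise smooth equations is local and rests on 2-regularity. We show that for subanalytic order-convex equations, no regularity of the solution is needed. The setting is that of the monotone Newton theorem: a subsolution exists, the method starts at a supersolution above it, and the iteration matrices are bounded and have nonnegative inverses. We prove that every component of the error eventually decreases Q-linearly, however degenerate the solution is, and however the active pieces switch. A Hölderian error bound cannot replace subanalyticity here. Suppose next that there are finitely many infinitely differentiable order-convex selections with Z-matrix Jacobians, each satisfying a one-sided error bound with exponent $\theta$. Then the asymptotic ratio is at most $1-\theta$, and this bound is attained. If the selection in use is eventually fixed, we find the root-convergence factor exactly. We apply the results to complementarity problems with analytic concave or convex Z-functions, to undiscounted policy iteration with subanalytic data, and to positive polynomial systems.

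**Keywords** Piecewise smooth equation · Order-convex mapping · Critical solution · Hölderian error bound · Complementarity problem · Policy iteration

**Mathematics Subject Classification** 49J52 · 65H10 · 65K15 · 90C33 · 90C40

## 1 Introduction

When the Jacobian of a smooth equation is singular at a solution, the Newton method usually converges to this solution only linearly, if at all. For regular singularities, Griewank [15] determined the ratio and a starlike domain of convergence. This analysis was related in [14, 19] to critical solutions, which for smooth equations are those violating the local Lipschitzian error bound [20]. Fischer, Izmailov and Jelitte [13] carried it over to piecewise smooth equations and complementarity problems. They assume that the relevant smooth selections share a null space and are 2-regular in a suitable direction from it. They prove that iterates initialized in a small cone around this direction converge with the ratio $1/2$.

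These results do not cover iterates that start far away, keep switching between selections with different null spaces, or approach a solution with no regular direction. A general positive result cannot be expected, as an irregular singularity of a smooth equation can repel the iterates [16]. There is, however, a classical setting in which convergence is global and is not destroyed by singularity. It is that of order-convex mappings whose derivatives have nonnegative inverses; see [26] and [22, Sect. 13.3]. Its nonsmooth instances include policy iteration [5, 23] and the primal-dual active set method for M-matrices [18]. The standard rate estimates in this setting require a nonsingular derivative at the solution, or uniformly bounded inverses.

Without such requirements, the closest results we know concern fixed points of polynomial mappings with nonnegative coefficients. Esparza, Kiefer and Luttenberger [10] proved that for $p$ such equations, the Newton method asymptotically needs at most $p2^p$ iterations per correct binary digit, and may need $2^{p-1}$. Linear convergence of related methods for minima and maxima of such polynomials was established in [9]. For probabilistic polynomials, polynomial complexity was obtained in [11], after a preprocessing step. These analyses use the signs of the coefficients in an essential way.

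In this paper, we obtain the rate in the monotone Newton theorem with no regularity assumption on the solution. Theorem 1 shows that if the mapping is subanalytic, then every component of the error eventually decreases Q-linearly. The solution may be nonisolated and of any corank and multiplicity, and the mapping may be a maximum of a continuum of smooth pieces.

For finitely many infinitely differentiable order-convex selections with Z-matrix Jacobians, Theorem 2 gives the sharp asymptotic ratio $1-\theta$, under arbitrary switching. Here $\theta$ is the exponent in a Hölderian error bound for the selections, so the familiar ratio $1/2$ corresponds to $\theta=1/2$. If switching stops, Theorem 3 gives the exact root-convergence factor. In particular, it closes the gap between the two bounds in [10]. Convergence is global in all these results, but the rates are asymptotic: we do not estimate the number of iterations after which they take effect.

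Theorem 1 rests on comparing a function with its derivative along an analytic arc. This device is known from the Bochnak–Łojasiewicz inequality [4]. Tame geometry was applied to the nonsmooth Newton method at regular solutions in [6]. Our observation is that a nonnegative inverse transfers this comparison from the residual to the error, no matter how large the inverse is. Theorems 2 and 3 use strongly connected components and Perron vectors, as does [10].

The paper is organized as follows. Section 2 describes the setting and establishes linear convergence. Section 3 determines the ratio for smooth selections. Section 4 contains the applications.

We use the following notation. Inequalities, minima and maxima of vectors and matrices are componentwise, $[a,b]:=\{u\mid a\le u\le b\}$, and $\mathbf 1$ is the vector of ones. The norm is Euclidean, and $\mathcal I$ is the identity matrix. By $u_I$, $G_i$ and $G_{IJ}$ we denote a subvector, a row and a submatrix. We write $\alpha\asymp\beta$ if $\alpha=O(\beta)$ and $\beta=O(\alpha)$.

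A matrix $G$ is *inverse-nonnegative* if it is nonsingular and $G^{-1}\ge0$. A *Z-matrix* has the form $s\mathcal I-B$ with $B\ge0$. It is an *M-matrix* if $s$ is not smaller than the spectral radius of $B$. We use the following facts from [1, Chapters 2 and 6].

- A Z-matrix $G$ is a nonsingular M-matrix if and only if it is inverse-nonnegative. Otherwise, there are nonzero $y,v\ge0$ with $y^\top G\le0$ and $Gv\le0$.
- Principal submatrices of (nonsingular) M-matrices are (nonsingular) M-matrices.
- An irreducible M-matrix has a simple eigenvalue $\lambda\ge0$ with positive left and right eigenvectors. If $\lambda>0$, its inverse exists and has positive entries. Matrices of size one count as irreducible.

## 2 Piecewise Newton method for order-convex equations

### 2.1 Problem setting and preliminaries

Let $D=[a,b]\subset\mathbb R^p$, and let $\Phi:D\to\mathbb R^p$ be continuous. Our problem is

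$$\Phi(u)=0. \tag{1}$$

For $u\in D$, let $\mathcal G(u)$ be the set of matrices $G\in\mathbb R^{p\times p}$ such that

$$\Phi(w)\ge\Phi(u)+G(w-u)\quad\text{for all } w\in D \text{ with } w\le u\text{ or }w\ge u. \tag{2}$$

A smooth mapping is *order-convex* on a box if its Jacobian satisfies (2) at every point of this box. This holds if its components are convex. It also holds if all its second partial derivatives are nonnegative.

Following [13], we call $\Phi$ piecewise smooth if there are smooth selections $\Phi^1,\dots,\Phi^q$ such that $\mathcal A(u):=\{j\mid\Phi(u)=\Phi^j(u)\}$ is nonempty for every $u$. If the selections are order-convex and $\Phi=\max_j\Phi^j$, then $(\Phi^j)'(u)\in\mathcal G(u)$ for all $j\in\mathcal A(u)$. The same is true for maxima of infinite families, and this section does not require finitely many pieces.

We assume that

$$\Phi(a)\le0\le\Phi(b), \tag{3}$$

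and consider the iteration

$$\Phi(u^k)+G_k(u^{k+1}-u^k)=\omega^k,\qquad G_k\in\mathcal G(u^k),\qquad 0\le\omega^k\le\eta\Phi(u^k), \tag{4}$$

with a fixed $\eta\in[0,1)$. For $\eta=0$ and $G_k=(\Phi^{j_k})'(u^k)$, $j_k\in\mathcal A(u^k)$, this is the *piecewise Newton method*. Positive values of $\eta$ allow for damped and inexact steps.

Suppose that $u,w\in D$ satisfy $w\le u$ and $\Phi(w)\le0\le\Phi(u)$, and that $G\in\mathcal G(u)$ is inverse-nonnegative. Then (2) gives $G(u-w)\ge\Phi(u)$, and hence

$$0\le G^{-1}\Phi(u)\le u-w. \tag{5}$$

This yields the monotone Newton theorem, whose classical proof we recall.

**Lemma 1** *Let $\Phi:D\to\mathbb R^p$ be continuous and satisfy (3). Let $u^0=b$, and suppose that every $G_k$ in (4) is inverse-nonnegative, with $\|G_k\|\le M$ for some fixed $M>0$.*

*Then $\{u^k\}$ is a nonincreasing sequence in $D$, and $\Phi(u^k)\ge0$ for all $k$. The sequence converges to a solution $\bar u$ of (1), which is the greatest element of $\{w\in D\mid\Phi(w)\le0\}$.*

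*Proof* Take any $w\in D$ with $\Phi(w)\le0$, for instance, $w=a$. Suppose that $w\le u^k\le b$ and $\Phi(u^k)\ge0$. By (4) and (5),

$$0\le u^k-u^{k+1}\le G_k^{-1}\Phi(u^k)\le u^k-w .$$

Thus $w\le u^{k+1}\le u^k$, and (2) gives $\Phi(u^{k+1})\ge\omega^k\ge0$. By induction, the sequence decreases to some $\bar u\ge w$. Finally, $0\le(1-\eta)\Phi(u^k)\le G_k(u^k-u^{k+1})\to0$, so $\Phi(\bar u)=0$. □

No bound on $G_k^{-1}$ is assumed. For Z-matrices, even nonsingularity can often be obtained for free.

**Lemma 2** *Let (3) hold, let $u\in D$ satisfy $\Phi(u)\ge0$, and let $G\in\mathcal G(u)$ be a Z-matrix. Suppose that there is a nonsingular M-matrix $\tilde G$ such that $G_i=\tilde G_i$ whenever $\Phi_i(u)=0$.*

*Then $G$ is a nonsingular M-matrix.*

*Proof* Otherwise, $y^\top G\le0$ for some nonzero $y\ge0$. By (2) and (3),

$$0\ge y^\top G(u-a)\ge y^\top\Phi(u)\ge0 .$$

Hence $y_i=0$ whenever $\Phi_i(u)>0$, and so $y^\top\tilde G=y^\top G\le0$. Multiplying by $\tilde G^{-1}\ge0$, we get $y\le0$, a contradiction. □

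**Remark 1** Let the components of $\Phi$ be convex on $\mathbb R^p$, and let the rows of $G_k$ be their subgradients. Then the starting point may be arbitrary: one exact step with an inverse-nonnegative $G_0$ gives $\Phi(u^1)\ge0$ and $u^1\ge a$. Furthermore, if $\Phi_i(u^{k+1})=0$, then the $i$-th row of $G_k$ is still a subgradient at $u^{k+1}$, and can be kept. If this is done, and all $G_k$ are Z-matrices, Lemma 2 shows that only $G_0$ needs to be assumed inverse-nonnegative.

### 2.2 Key estimate

We call a continuous mapping on a compact set *subanalytic* if its graph is subanalytic. Examples are semialgebraic mappings, finite maxima of analytic mappings, and maxima of subanalytic families over compact subanalytic parameter sets.

We need two facts; see [3, 8]. First, compact subanalytic sets are globally subanalytic. The latter class contains all semialgebraic sets, and is closed under finite unions, complements, products and projections. Second, the *curve selection lemma* holds: if $z$ lies in the closure of a subanalytic set $X$, then there is an analytic arc $\gamma$ on $(-1,1)$ with $\gamma(0)=z$ and $\gamma(t)\in X$ for all $t\in(0,1)$.

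By (5), the Newton step never exceeds the error. The next result gives the reverse estimate.

**Proposition 1** *Let $\Phi:D\to\mathbb R^p$ be continuous and subanalytic, let $\bar u\in D$ solve (1), and let $M>0$.*

*Then there exist $c\in(0,1]$ and $\varepsilon>0$ such that, for all $u\in D$ with $\|u-\bar u\|\le\varepsilon$ and all inverse-nonnegative $G$ satisfying*

$$u\ge\bar u,\qquad\Phi(u)\ge0,\qquad G\in\mathcal G(u),\qquad\|G\|\le M, \tag{6}$$

*it holds that*

$$G^{-1}\Phi(u)\ge c\,(u-\bar u). \tag{7}$$

*Proof* For an index $i$, let $X_i$ be the set of tuples $(u,r,G,d,\lambda)$ such that $u\in D$, $G$ is inverse-nonnegative, (6) holds, and

$$r=\Phi(u),\qquad Gd=r,\qquad u_i>\bar u_i,\qquad d_i=\lambda(u_i-\bar u_i).$$

By (5), we have $0\le d\le u-\bar u$ and $0\le\lambda\le1$ on $X_i$, so this set is bounded. It is defined from the graph of $\Phi$ by polynomial conditions and quantifiers, and is therefore subanalytic.

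Suppose that the assertion is false. Taking $c=\varepsilon=1/n$ and passing to a subsequence, we find an index $i$ and a matrix $\bar G$ such that $(\bar u,0,\bar G,0,0)$ lies in the closure of $X_i$. Let $(u(t),r(t),G(t),d(t),\lambda(t))$ be an analytic arc that starts at this point and lies in $X_i$ for $t>0$.

Let $f$ be any component of $u(\cdot)-\bar u$ or of $r(\cdot)$. It is analytic, vanishes at $0$, and is nonnegative for $t>0$. Hence, either $f\equiv0$, or $f(t)=\kappa t^l+O(t^{l+1})$ with $\kappa>0$ and $l\ge1$. Consequently, there is $K>0$ such that all these components satisfy

$$\tfrac12f(t)\le tf'(t)\le Kf(t) \tag{8}$$

for all small $t>0$.

In particular, $u(s)\ge u(t)$ for small $s>t>0$. Then (2) gives $r(s)-r(t)\ge G(t)(u(s)-u(t))$. Dividing by $s-t$ and letting $s\to t$, we obtain $r'(t)\ge G(t)u'(t)$. Since $G(t)^{-1}\ge0$, this inequality and (8) imply that

$$\tfrac12(u(t)-\bar u)\le tu'(t)\le G(t)^{-1}\,tr'(t)\le K\,G(t)^{-1}r(t)=Kd(t).$$

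The $i$-th component yields $\lambda(t)\ge1/(2K)$ for all small $t>0$, contradicting $\lambda(0)=0$. □

The components of the residual may vanish to different orders along the arc. This does no harm because they are all nonnegative, so that no cancellation occurs in $G(t)^{-1}r(t)$.

### 2.3 Attraction at a linear rate

**Theorem 1** *Under the assumptions of Lemma 1, let $\Phi$ be subanalytic.*

*Then there exist $c\in(0,1]$ and $\varepsilon>0$, depending only on $\Phi$, $D$ and $M$, such that*

$$0\le u^{k+1}-\bar u\le\bigl(1-(1-\eta)c\bigr)(u^k-\bar u) \tag{9}$$

*whenever $\|u^k-\bar u\|\le\varepsilon$, and hence for all $k$ large enough.*

*Proof* By Lemma 1, the limit $\bar u$ depends only on $\Phi$ and $D$, and every pair $(u^k,G_k)$ satisfies (6). Take $c$ and $\varepsilon$ from Proposition 1. If $\|u^k-\bar u\|\le\varepsilon$, then (4) and (7) give

$$u^k-u^{k+1}\ge(1-\eta)G_k^{-1}\Phi(u^k)\ge(1-\eta)c\,(u^k-\bar u),$$

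which is (9). □

Subanalytic equations satisfy Hölderian error bounds, and one might expect such a bound to be the reason for (9). The next example shows that it is not sufficient.

**Example 1** Let $p=2$ and

$$\Phi(u)=\bigl(\max\{u_1-\psi(u_2),\,\varphi(u_1)\},\ \max\{u_2-\psi(u_1),\,\varphi(u_2)\}\bigr). \tag{10}$$

Set $\tau_0=1/2$ and $\tau_{n+1}=\tau_n-\tau_n^2$, so that $n\tau_n\to1$. Let $\varphi(t)=e^{-1/t}$, and let $\psi$ be the piecewise linear interpolant of $t-t^2$ with nodes $\tau_n$, where $\varphi(0)=\psi(0)=0$. The components of $\Phi$ are convex and Lipschitz-continuous on $[0,1/2]^2$. Since $\psi$ is nondecreasing and $\psi(t)\le t-t^2$, we have $\|\Phi(u)\|\ge\max\{u_1^2,u_2^2\}$ on this box. This is an error bound with exponent $1/2$.

At $u=(\tau_{n+1},\tau_n)$, it holds that

$$u_1-\psi(u_2)=0<\varphi(u_1),\qquad u_2-\psi(u_1)>\tau_n^2>\varphi(u_2).$$

Using the left derivative of $\psi$ at $u_1$, we obtain a nonsingular M-matrix in $\mathcal G(u)$. The corresponding Newton iterate is $(\tau_{n+2},\tau_{n+3})$. Up to the order of components, this is a point of the same form. Starting at $b=(\tau_1,\tau_0)$, with $a=0$, we get a sequence that satisfies all assumptions of Lemma 1, but $\|u^k\|\asymp1/k$.

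## 3 The case of smooth selections

### 3.1 Problem setting

The constant $c$ in Theorem 1 comes from an argument by contradiction. We now determine the ratio when there are finitely many selections with Z-matrix Jacobians. We first study one selection $\Psi$, under the following assumption.

**(A)** On an open box containing $\bar u$, the mapping $\Psi$ is infinitely differentiable and order-convex, and its Jacobians are Z-matrices. Moreover, $\Psi(\bar u)=0$, and $L:=\Psi'(\bar u)$ is an M-matrix.

A point $u$ in this box is *admissible* if $u\ge\bar u$, $\Psi(u)\ge0$, and $\Psi'(u)$ is a nonsingular M-matrix. By (2) and (5), the Newton iterate $u^+:=u-\Psi'(u)^{-1}\Psi(u)$ of an admissible point satisfies $\bar u\le u^+\le u$ and $\Psi(u^+)\ge0$.

Consider the graph on $\{1,\dots,p\}$ with an arc from $i$ to $j$ whenever $L_{ij}<0$. Its strongly connected components will be called *classes*. For a class $I$, let

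$$S:=\{j\notin I\mid L_{ij}<0\text{ for some }i\in I\},\qquad R:=\{1,\dots,p\}\setminus(I\cup S),$$

and write $u=(u_I,u_S,u_R)$. The classes meeting $S$ are the *successors* of $I$. The successor relation has no cycles, so we may argue by induction, starting with the classes that have no successors.

The block $L_{II}$ is an irreducible M-matrix. Let $y>0$ and $v>0$ be its left and right eigenvectors, with $\langle y,v\rangle=1$, associated with the eigenvalue $\lambda_I\ge0$. The class is *singular* if $\lambda_I=0$. In this case, its *order* $m_I\in\{2,3,\dots,\infty\}$ is the order of vanishing at $\tau=0$ of the function

$$\tau\mapsto\langle y,\Psi_I(\bar u+(\tau v,0,0))\rangle .$$

For a nonsingular class, we set $m_I:=1$.

We say that $\Psi$ is of *finite type* if all orders are finite. We then define

$$\mu_I:=m_I\max\Bigl\{1,\ \max_{I'}\mu_{I'}\Bigr\},\qquad \rho_I:=\max\Bigl\{1-\frac1{m_I},\ \max_{I'}\rho_{I'}^{1/m_I}\Bigr\}, \tag{11}$$

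where $I'$ runs over the successors of $I$. Let $\mu(\Psi):=\max_I\mu_I$ and $\rho(\Psi):=\max_I\rho_I$. Thus, $\mu(\Psi)$ is the largest product of orders along a chain of successors. It will turn out that $1/\mu(\Psi)$ is the best exponent $\theta$ in the one-sided error bound

$$\|u-\bar u\|=O\bigl(\|\max\{0,\Psi(u)\}\|^\theta\bigr)\quad\text{as }u\to\bar u,\ u\ge\bar u. \tag{12}$$

### 3.2 Estimates for a single selection

Throughout this subsection, (A) holds and $\bar u=0$. Set $h(u):=\Psi(u)-Lu$, so that $h'(u)=O(\|u\|)$. Fix a class $I$, and for $u\ge0$, let

$$t=t(u):=\langle y,u_I\rangle\asymp\|u_I\|,\qquad\sigma(u):=-\langle y,L_{IS}u_S\rangle\asymp\|u_S\| .$$

Order-convexity gives $h(u)\ge0$ for small $u\ge0$. Since $L_{IR}=0$ and the Jacobians are Z-matrices, we also have $\partial h_I/\partial u_R\le0$. Therefore,

$$0\le h_I(u)\le h_I(u_I,u_S,0)\quad\text{for all small }u\ge0. \tag{13}$$

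Let $I$ be singular, of finite order $m$. Then $\langle y,h_I(\tau v,0,0)\rangle=\kappa\tau^m+O(\tau^{m+1})$ with $\kappa>0$. By (13), for each small $\xi\ge0$ we have $h_I(\tau v,0,\xi)=O(\tau^m)$ as $\tau\to0+$. Taylor's formula in $\tau$ with the integral remainder now yields

$$h_I(\tau v,0,\xi)=\tau^mg(\tau,\xi)\quad\text{for all small }\tau\ge0,\ \xi\ge0, \tag{14}$$

where $g$ is smooth near the origin and $\langle y,g(0,0)\rangle=\kappa$. Both sides being smooth, (14) may be differentiated on the set where it holds.

**Lemma 3** *Let $I$ be a class of finite order $m$.*

*Then, as $u\to0$ with $u\ge0$ and $\Psi(u)\ge0$,*

$$u_i\asymp t\quad\forall i\in I,\qquad t^m\asymp\|\Psi_I(u)\|+\|u_S\|. \tag{15}$$

*If $I$ is singular, then moreover*

$$u_I=tv+O(t^m),\qquad\langle y,h_I(u)\rangle=\langle y,\Psi_I(u)\rangle+\sigma(u)=(\kappa+o(1))t^m. \tag{16}$$

*Proof* Set $r:=\Psi_I(u)-L_{IS}u_S\ge0$. Then $\|r\|\asymp\|\Psi_I(u)\|+\|u_S\|$, and

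$$L_{II}u_I+h_I(u)=r .$$

Let $I$ be singular, and set $H:=\langle y,h_I(u)\rangle$. Multiplying the last equality by $y$, we obtain

$$H=\langle y,r\rangle=\langle y,\Psi_I(u)\rangle+\sigma(u).$$

Since $r$ and $h_I(u)$ are nonnegative, they are both $O(H)$, and so are $u_S$ and $L_{II}u_I$. The vector $u_I-tv$ is orthogonal to $y$, and $L_{II}$ is injective on the orthogonal complement of $y$. Hence $u_I-tv=O(H)$. For $w:=(tv,0,u_R)$, using $h'(0)=0$, we get

$$u-w=O(H),\qquad H=\langle y,h_I(w)\rangle+o(H). \tag{17}$$

By (14), $H=(\kappa+o(1))t^m$. This proves (16), and (15) follows because $m\ge2$.

Now let $I$ be nonsingular, so that $m=1$. By (13),

$$h_I(u)=O(\|u_I\|^2+\|u_S\|^2)=o(t)+o(\|r\|).$$

It follows that $t\asymp\|r\|$ and

$$u_I=L_{II}^{-1}\bigl(\Psi_I(u)-L_{IS}u_S\bigr)+o(t). \tag{18}$$

All entries of $L_{II}^{-1}$ are positive, which gives (15). □

**Lemma 4** *Let $I$ be a class of finite order $m$. Let admissible points $u$ tend to $0$, and set $t^+:=t(u^+)$.*

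*If $I$ is singular, then $t>0$ for $u$ close enough to $0$, and*

$$\frac{t^+}{t}=1-\frac1m+\frac{\sigma(u^+)}{m\kappa t^m}+o(1). \tag{19}$$

*If $I$ is nonsingular, then*

$$u_I^+\le-L_{II}^{-1}L_{IS}u_S^++o(t). \tag{20}$$

*Proof* With $d:=u-u^+\in[0,u]$, the rows of the Newton equation indexed by $I$ read

$$L_{II}u_I^++L_{IS}u_S^++h_I(u)=h_I'(u)d. \tag{21}$$

Let $I$ be singular. If $t=0$, then $u_I=0$ and $u_S=0$ by (15), and (14) gives $\Psi'(u)_{II}\,v=0$. This is impossible for a principal submatrix of a nonsingular M-matrix. Thus $t>0$.

Lemma 3 applies to both $u$ and $u^+$, and $0\le t^+\le t$. Therefore,

$$d_I=(t-t^+)v+O(t^m),\qquad d_S=O(t^m),\qquad d_R=o(1).$$

By (16) and (17), $h'(u)-h'(w)=O(t^m)$. Differentiating (14), we then find that

$$\Bigl\langle y,\frac{\partial h_I}{\partial u_I}(u)v\Bigr\rangle=(m\kappa+o(1))t^{m-1},\qquad\frac{\partial h_I}{\partial u_R}(u)=O(t^m).$$

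Together with $h'(u)=o(1)$, these estimates yield

$$\langle y,h_I'(u)d\rangle=m\kappa t^{m-1}(t-t^+)+o(t^m).$$

Multiplying (21) by $y$ and using (16), we arrive at

$$\kappa t^m-\sigma(u^+)=m\kappa t^{m-1}(t-t^+)+o(t^m),$$

which is (19).

Let $I$ be nonsingular. Then $d_I$ and $d_S$ are $O(t)$ by (15), while $\frac{\partial h_I}{\partial u_R}(u)\,d_R\le0$. Hence $h_I'(u)d-h_I(u)\le o(t)$. Multiplying (21) by $L_{II}^{-1}\ge0$ gives (20). □

We next relate the orders to error bounds.

**Proposition 2** *Let (A) hold, and let $\theta>0$.*

*Then (12) holds if and only if $\Psi$ is of finite type and $\theta\le1/\mu(\Psi)$. Moreover, if $\Psi$ is analytic and has admissible points arbitrarily close to $\bar u$, then it is of finite type.*

*Proof* Suppose first that $m_I=\infty$ for some class $I$. At $u=(\tau v,0,0)$, $\tau>0$, we have $\Psi_I(u)=O(\tau^n)$ for every $n$. The other components of $\Psi(u)$ are nonpositive, because the Jacobians are Z-matrices. Thus (12) fails.

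If, in addition, $\Psi$ is analytic, then (13) implies that $h_I(\tau v,0,\xi)=0$ for all small $\tau\ge0$, $\xi\ge0$. The derivation of (17) did not use finiteness of the order. For an admissible $u$ near $0$, it therefore gives $H=0$ and $u=w$. But then $\Psi'(u)_{II}\,v=0$, contradicting admissibility. This proves the last assertion.

Now let $\Psi$ be of finite type. We claim that, for small $\delta>0$, the origin is the only point $u\in[0,\delta\mathbf 1]$ with $\Psi(u)\le0$. If $u\ne0$ were such a point, there would be a class $I$ with $u_I\ne0$ and $u_S=0$. Then $L_{II}u_I+h_I(u)\le0$. Multiplying by $y$ shows that $\lambda_I=0$ and $h_I(u)=0$. Hence $L_{II}u_I\le0$, and since $y^\top L_{II}=0$, in fact $L_{II}u_I=0$. Thus $u_I=tv$ with $t>0$, and $h_I(u)=0$ contradicts (14).

For $s>0$, consider the set $\{u\in[0,\delta\mathbf 1]\mid\Psi(u)\le s\mathbf 1\}$. It is compact, and it is closed under maxima, because $\Psi_i$ is nonincreasing in $u_j$ for $j\ne i$. Hence it has a greatest element $z(s)$. By the claim, $z(s)\to0$ as $s\to0$. For small $s$, we have $\Psi(z(s))=s\mathbf 1$, since a strict inequality in row $i$ would allow us to increase $z_i(s)$.

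By (15), $\|z_I(s)\|^{m_I}\asymp s+\|z_S(s)\|$. Induction over the classes gives $\|z_I(s)\|\asymp s^{1/\mu_I}$, and so

$$\|z(s)\|\asymp s^{1/\mu(\Psi)}.$$

Therefore, (12) fails for $\theta>1/\mu(\Psi)$. It holds for $\theta\le1/\mu(\Psi)$, because $u\in[0,\delta\mathbf 1]$ and $\Psi(u)\le s\mathbf 1$ imply that $u\le z(s)$. □

**Remark 2** Let $\Psi$ be of finite type. If $w$ is a zero of $\Psi$ near $0$, then $\Psi(\max\{0,w\})\le0$, and hence $w\le0$. For small $s$, the distance from $z(s)$ to $\Psi^{-1}(0)$ thus equals $\|z(s)\|$. Consequently, the usual two-sided error bound cannot hold with an exponent above $1/\mu(\Psi)$ either. In particular, if $L$ is singular, then $\bar u$ is a critical solution of $\Psi(u)=0$.

**Proposition 3** *Let (A) hold, and let $\Psi$ be of finite type.*

*Then, for every class $I$, as admissible points $u$ tend to $\bar u=0$,*

$$u_I^+\le\Bigl(1-\frac1{\mu_I}+o(1)\Bigr)u_I .$$

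*Proof* We use induction over the classes. Set $m:=m_I$ and $\bar\mu:=\mu_I/m$. The induction hypothesis gives

$$u_S^+\le(1-1/\bar\mu+o(1))u_S,$$

which is vacuous if $I$ has no successors.

If $I$ is singular, then $\sigma(u)\le(\kappa+o(1))t^m$ by (16). Hence $\sigma(u^+)\le(1-1/\bar\mu+o(1))\kappa t^m$, and (19) yields

$$t^+/t\le1-1/(m\bar\mu)+o(1).$$

It remains to note that $u_I=t(v+o(1))$ and $u_I^+=t^+(v+o(1))$.

If $I$ is nonsingular, then (18), (20) and $\Psi_I(u)\ge0$ give $u_I^+\le(1-1/\bar\mu)u_I+o(t)$. The assertion follows from the first relation in (15). □

### 3.3 Main results for smooth selections

Proposition 3 concerns one step from an arbitrary admissible point, so it is not affected by switching.

**Theorem 2** *Under the assumptions of Lemma 1, let $\Phi$ be piecewise smooth, let $\eta=0$, and let $G_k=(\Phi^{j_k})'(u^k)$ with $j_k\in\mathcal A(u^k)$. Suppose that every selection used infinitely often is infinitely differentiable and order-convex near $\bar u$, with Z-matrix Jacobians there.*

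*If these selections satisfy (12) with some $\theta\in(0,1]$, then*

$$0\le u^{k+1}-\bar u\le(1-\theta+o(1))(u^k-\bar u)\quad\text{as }k\to\infty .$$

*Such a $\theta$ always exists if these selections are analytic. If they are polynomial of degree at most $N$, one can take $\theta=N^{-p}$.*

*Proof* Let $j_k=j$ for infinitely many $k$. Passing to the limit along these $k$, we see that $\Phi^j(\bar u)=0$ and that $(\Phi^j)'(\bar u)$ is an M-matrix. Thus $\Phi^j$ satisfies (A). By Lemma 1, $u^k$ is admissible for $\Phi^{j_k}$ for all large $k$. As there are finitely many selections, the estimate follows from Propositions 2 and 3.

The assertion for analytic selections follows from Proposition 2. For polynomial ones, each of the at most $p$ orders does not exceed $N$, so $\mu(\Phi^j)\le N^p$. □

**Example 1 (continued)** In (10), take now $\varphi(t)=t^m$ with an even $m$, and $\psi(t)=\gamma t$ with $\gamma\in(0,1)$. Let $u=s(\gamma,1)$, where $0<s^{m-1}<1-\gamma^2$. The only active selection at $u$ is $(u_1^m,\,u_2-\gamma u_1)$, for which $\mu=m$. The Newton iterate is $s^+(1,\gamma)$, with $s^+=\gamma(1-1/m)s$.

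The method therefore alternates forever between two selections whose Jacobians at $0$ have different null spaces. At each step, one component of the error is multiplied by exactly $1-1/m$, so the bound in Theorem 2 is attained. The norm of the error has the ratio $\gamma(1-1/m)$, which can be any number in $(0,1)$.

Observe that $\Phi$ itself satisfies (12) with $\theta=1$. Hence, the error bound in Theorem 2 has to be imposed on the selections. Piecewise error bounds play a similar role for quadratic convergence in [12].

If switching stops, only countably many rates are possible, and the rate can be computed.

**Theorem 3** *Let (A) hold, let $\Psi$ be of finite type, and let $\Psi'(\bar u)$ be singular. Let $\{u^k\}$ be a sequence of admissible points converging to $\bar u$, with $u^{k+1}=(u^k)^+$ for all $k$.*

*Then*

$$\lim_{k\to\infty}\|u^k-\bar u\|^{1/k}=\rho(\Psi),\qquad 4^{-1/\mu(\Psi)}\le\rho(\Psi)\le1-\frac1{\mu(\Psi)}. \tag{22}$$

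*Proof* Let $\bar u=0$. We show by induction over the classes that $t_k:=t(u^k)$ satisfies $t_k^{1/k}\to\rho_I$. Let $m:=m_I$. Let $\bar\rho$ be the largest $\rho_{I'}$ over the successors of $I$, or $0$ if there are none. By the induction hypothesis and the first relation in (15), $\|u_S^k\|^{1/k}\to\bar\rho$.

The second relation in (15) gives $\liminf t_k^{1/k}\ge\bar\rho^{1/m}$. If $I$ is singular, (19) also gives $\liminf t_{k+1}/t_k\ge1-1/m$. Thus $\liminf t_k^{1/k}\ge\rho_I$ in both cases.

Now fix $\beta\in(\rho_I,1)$. Since $\bar\rho<\beta^m$, we have $\|u_S^{k+1}\|=o(\beta^{mk})$. If $k$ is large and $t_k\ge\beta^k$, then (19) or (20) gives

$$t_{k+1}\le(1-1/m+o(1))t_k\le\beta t_k .$$

If $t_k<\beta^k$, then $t_{k+1}\le t_k<\beta^k$. Hence, for all large $k$,

$$t_{k+1}/\beta^{k+1}\le\max\{t_k/\beta^k,\,1/\beta\}.$$

It follows that $t_k=O(\beta^k)$. Letting $\beta\to\rho_I$ completes the induction, and proves the equality in (22).

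The upper bound in (22) follows from Proposition 3. For the lower bound, we check that $\rho_I\ge4^{-1/\mu_I}$ whenever $\mu_I>1$. If $\mu_I=m_I$, this holds because $(1-1/m)^m\ge1/4$ for $m\ge2$. Otherwise, it follows from (11) by induction. □

Thus, the best exponent $\theta$ in (12) determines the asymptotic cost almost exactly: each correct binary digit takes between $0.5/\theta$ and $(\ln2)/\theta$ iterations.

**Remark 3** Let $\nu\ge1$ be the size of the largest Jordan block of $\Psi'(\bar u)$ for the eigenvalue $0$. By Rothblum's index theorem [24], $\nu$ equals the largest number of singular classes on a chain of successors. If all singular classes have order $2$, then (11) gives

$$\mu(\Psi)=2^\nu,\qquad\rho(\Psi)=2^{-1/2^{\nu-1}}. \tag{23}$$

## 4 Applications

### 4.1 Complementarity problems

Consider the nonlinear complementarity problem

$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0 \tag{24}$$

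in $\mathbb R^n$, where the Jacobians of $F$ are Z-matrices. Least-element properties of such problems are classical [7, 25]. We write $\setminus J$ for the complement of an index set $J$.

The piecewise Newton method for the reformulation $\min\{x,F(x)\}=0$ defines $x^{k+1}$ as the solution of

$$F_{J_k}(x^k)+F_{J_k}'(x^k)(x-x^k)=0,\qquad x_{\setminus J_k}=0, \tag{25}$$

where $J_k:=\{i\mid F_i(x^k)<x_i^k\}$.

We also consider the Josephy–Newton method [21], in the version where $x^{k+1}$ is the least element of

$$\{x\ge0\mid F(x^k)+F'(x^k)(x-x^k)\ge0\}. \tag{26}$$

The next theorem assumes no nonsingularity, 2-regularity, strict complementarity, or closeness to a solution.

**Theorem 4** *Let $\hat x\ge0$ satisfy $F(\hat x)\ge0$. Let $F$ be analytic, with Z-matrix Jacobians, on an open convex set containing $[0,\hat x]$. Suppose that one of the following holds:*

1. *The components of $F$ are concave, and the piecewise Newton method starts at $x^0=0$.*
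2. *The components of $F$ are convex, and the Josephy–Newton method starts at $x^0=\hat x$.*

*Then $\{x^k\}$ is well defined and converges monotonically to a solution $\bar x$ of (24). For some index set $J$, it is eventually a Newton sequence for the system*

$$F_J(x)=0,\qquad x_{\setminus J}=0. \tag{27}$$

*In case 1, $\bar x$ is the least solution in $[0,\hat x]$, and $J=\{i\mid\bar x_i>0\}$.*

*If $J=\emptyset$ or $F'(\bar x)_{JJ}$ is nonsingular, convergence is finite or quadratic. Otherwise, $\bar x$ is a critical solution of (27), and*

$$\lim_{k\to\infty}\|x^k-\bar x\|^{1/k}=(1-1/m)^{1/l},$$

*with integers $m\ge2$ and $l\ge1$ obtained from (11) for system (27). For quadratic $F$, this limit equals $2^{-1/2^{\nu-1}}$, where $\nu$ is the size of the largest Jordan block of $F'(\bar x)_{JJ}$ for the eigenvalue $0$.*

*Proof* In case 1, set $u=-x$, $D=[-\hat x,0]$, and $\Phi(u)=\max\{u,-F(-u)\}$. The components of $\Phi$ are convex, and (3) holds. Iteration (25) is (4) with $\eta=0$, where the Z-matrix $G_k$ has the rows $F_i'(x^k)$ for $i\in J_k$, and the rows of $\mathcal I$ otherwise. If $\Phi_i(0)=0$, then $i\notin J_0$. Lemma 2 with $\tilde G=\mathcal I$ thus shows that $G_0$ is a nonsingular M-matrix.

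Suppose that $G_0,\dots,G_k$ are nonsingular M-matrices. As in Lemma 1, we have $0\le x^k\le x^{k+1}\le\hat x$ and $\Phi(-x^{k+1})\ge0$.

Let $i\in J_k$. If $x_i^k=0$, then $F_i(x^k)<0$, and since $G_k$ is a Z-matrix, (25) forces $x_i^{k+1}>x_i^k$. So $x_i^{k+1}>0$ in any case. By concavity, $F_i(x^{k+1})\le0$. Therefore, $J_k\subset J_{k+1}$.

Now let $\Phi_i(-x^{k+1})=0$. If $i\notin J_k$, then $x_i^{k+1}=0\le F_i(x^{k+1})$, so $i\notin J_{k+1}$. If $i\in J_k$, then $F_i(x^{k+1})=0$. The concave function $F_i$ then touches its linearization from (25) at $x^{k+1}$, and so $F_i'(x^{k+1})=F_i'(x^k)$. In both situations, the $i$-th rows of $G_k$ and $G_{k+1}$ coincide. By Lemma 2 with $\tilde G=G_k$, the matrix $G_{k+1}$ is a nonsingular M-matrix.

Lemma 1 now gives convergence to the least solution in $[0,\hat x]$. The increasing sets $J_k$ are eventually equal to $J=\{i\mid\bar x_i>0\}$.

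In case 2, suppose that $x^k\in[0,\hat x]$ and $F(x^k)\ge0$. The closed set (26) contains $x^k$ and is closed under minima, so it has a least element $x^{k+1}\le x^k$. By convexity, $F(x^{k+1})\ge0$.

Redefine $J_k:=\{i\mid x_i^{k+1}>0\}$. Then $x^{k+1}$ solves (25), since otherwise one of its positive components could be decreased within (26). Moreover, $F'(x^k)_{J_kJ_k}$ is a nonsingular M-matrix. If it were not, there would be a nonzero $v\ge0$ supported on $J_k$ with $F'(x^k)v\le0$. Then $x^{k+1}-\tau v$ would belong to (26) for small $\tau>0$, contradicting minimality. Hence the matrix of system (25) is a nonsingular M-matrix.

The sequence $\{x^k\}$ is nonincreasing and nonnegative, so it converges, and $J_k$ is eventually equal to some $J$. Passing to the limit in (25) shows that $\bar x$ solves (27), and hence (24).

In both cases, a tail of the sequence consists of admissible Newton iterates for an analytic mapping $\Psi$ satisfying (A). This is the mapping in (27), with the signs of the variables and equations reversed in case 1. It is of finite type by Proposition 2. The nonsingular case is standard, and the remaining assertions follow from Theorem 3 and Remarks 2 and 3. □

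**Example 2** The following problem is modeled on the slowly convergent polynomial systems in [10]. Let $n\ge2$, let $m_1,\dots,m_n$ be even positive integers, and set

$$F_1(x)=-(1-x_1)^{m_1},\qquad F_i(x)=(1-x_{i-1})-(1-x_i)^{m_i},\quad i=2,\dots,n .$$

The only solution of (24) is $\bar x=\mathbf 1$. The null space of $F'(\bar x)$ is spanned by the last coordinate vector $v$, and $F''(\bar x)[v,v]\in\operatorname{im}F'(\bar x)$. Thus $F$ is not 2-regular in any null direction, and the results of [13] do not apply.

The classes are the singletons $\{i\}$. They have the orders $m_i$, and form one chain. By Theorem 4, the piecewise Newton method started at $0$ converges to $\bar x$ with the root-convergence factor

$$(1-1/m_1)^{1/(m_2\cdots m_n)} .$$

If all $m_i$ are equal to $N$, then $\mu=N^n$. The exponent given for polynomial selections in Theorem 2 is therefore exact for even $N$.

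### 4.2 Undiscounted policy iteration

Consider a Markov decision process with states $1,\dots,p$ and a cost-free terminal state. In state $i$, an action $\alpha\in A_i$ has the cost $\ell_i(\alpha)$ and the row $P_i(\alpha)\ge0$ of transition probabilities, where $P_i(\alpha)\mathbf 1\le1$. A policy $\pi\in A_1\times\dots\times A_p$ defines a vector $\ell_\pi$ and a matrix $P_\pi$. It is *proper* if the spectral radius of $P_\pi$ is less than one, and its total cost is then $V_\pi:=(\mathcal I-P_\pi)^{-1}\ell_\pi$. Set

$$T_i(u):=\min_{\alpha\in A_i}\{\ell_i(\alpha)+P_i(\alpha)u\}.$$

Policy iteration chooses $\pi_{k+1}(i)$ as a minimizer in $T_i(V_{\pi_k})$, keeping $\pi_k(i)$ whenever this action is a minimizer.

Unlike [2], we do not require improper policies to have infinite cost, and an optimal proper policy need not exist. For finite action sets, preservation of properness is shown in [17].

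**Corollary 1** *Let the sets $A_i$ be nonempty, compact and subanalytic, and let $\ell_i$ and $P_i$ be continuous and subanalytic. Suppose that $a\le T(a)$ for some $a\in\mathbb R^p$, as is the case with $a=0$ for nonnegative costs. Let $\pi_0$ be proper.*

*Then all $\pi_k$ are proper, and $V_{\pi_k}$ decreases to $\bar V:=\inf\{V_\pi\mid\pi\text{ is proper}\}$. Moreover, there exists $c\in(0,1]$ such that, for all $k$ large enough,*

$$V_{\pi_{k+1}}-\bar V\le(1-c)(V_{\pi_k}-\bar V).$$

*Proof* The mapping $\Phi(u):=u-T(u)$ has convex components, and is subanalytic on every compact box. For a proper $\pi$, we have $\Phi(V_\pi)\ge0$. Also, $\Phi(w)\le0$ implies that $(\mathcal I-P_\pi)w\le\ell_\pi$, and hence $w\le V_\pi$. Thus (3) holds on $D=[a,V_{\pi_0}]$.

Let $\pi_k$ be proper, with $u^k:=V_{\pi_k}\in D$. The Z-matrix $G_k:=\mathcal I-P_{\pi_{k+1}}$ belongs to $\mathcal G(u^k)$. If $\Phi_i(u^k)=0$, then $\pi_k(i)$ is a minimizer, and is kept. By Lemma 2 with $\tilde G=\mathcal I-P_{\pi_k}$, the policy $\pi_{k+1}$ is proper. Its cost is the iterate defined by (4) with $\eta=0$.

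Lemma 1 and Theorem 1 now apply. The limit is a zero of $\Phi$, so it does not exceed the cost of any proper policy. Being a limit of such costs, it equals $\bar V$. □

For instance, let $p=1$, $A_1=[0,1]$, $\ell_1(\alpha)=\alpha^2$ and $P_1(\alpha)=1-\alpha$. Then $\bar V=0$ is not attained by a proper policy, and $\Phi(u)=u^2/4$ on $[0,1]$. Value iteration started in $(0,1]$ has an error of order $1/k$, whereas policy iteration halves the error at each step.

### 4.3 Positive polynomial systems

Finally, let $f:\mathbb R^p\to\mathbb R^p$ be a polynomial mapping with nonnegative coefficients, having a least nonnegative fixed point $\bar x>0$. According to [10, Theorem 4.1], the Newton sequence for $x=f(x)$ started at $0$ is well defined and increases to $\bar x$. Moreover, $x^k\le f(x^k)$, and $\mathcal I-f'(x^k)$ is inverse-nonnegative for all $k$.

**Corollary 2** *In this setting, let $1$ be an eigenvalue of $f'(\bar x)$, and let $\nu$ be the size of its largest Jordan block.*

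*Then $\|x^k-\bar x\|^{1/k}\to2^{-1/2^{\nu-1}}$.*

*Proof* The mapping $\Psi(u)=u+f(-u)$ satisfies (A) at $\bar u=-\bar x$, and the points $-x^k$ are eventually admissible. By Proposition 2, $\Psi$ is of finite type. For a singular class $I$, the polynomial $\tau\mapsto\langle y,f_I(\bar x+(\tau v,0,0))\rangle$ is therefore not affine. It is a nonnegative combination of products of affine factors with positive constant terms and nonnegative slopes. Hence its coefficient of $\tau^2$ is positive, that is, $m_I=2$. It remains to apply Theorem 3 and (23). □

Asymptotically, each correct binary digit thus takes exactly $2^{\nu-1}\le2^{p-1}$ iterations. Of the two worst-case bounds $2^{p-1}$ and $p2^p$ in [10], the lower one is the true asymptotic value.

## References

1. Berman, A., Plemmons, R.J.: Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia (1994)
2. Bertsekas, D.P., Tsitsiklis, J.N.: An analysis of stochastic shortest path problems. Math. Oper. Res. **16**, 580–595 (1991)
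3. Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IHÉS **67**, 5–42 (1988)
4. Bochnak, J., Łojasiewicz, S.: A converse of the Kuiper–Kuo theorem. In: Proceedings of Liverpool Singularities Symposium I. Lecture Notes in Mathematics, vol. 192, pp. 254–261. Springer, Berlin (1971)
5. Bokanowski, O., Maroso, S., Zidani, H.: Some convergence results for Howard's algorithm. SIAM J. Numer. Anal. **47**, 3001–3026 (2009)
6. Bolte, J., Daniilidis, A., Lewis, A.: Tame functions are semismooth. Math. Program. **117**, 5–19 (2009)
7. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. SIAM, Philadelphia (2009)
8. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
9. Esparza, J., Gawlitza, T., Kiefer, S., Seidl, H.: Approximative methods for monotone systems of min-max-polynomial equations. In: ICALP 2008. Lecture Notes in Computer Science, vol. 5125, pp. 698–710. Springer, Berlin (2008)
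10. Esparza, J., Kiefer, S., Luttenberger, M.: Computing the least fixed point of positive polynomial systems. SIAM J. Comput. **39**, 2282–2335 (2010). arXiv:1001.0340
11. Etessami, K., Stewart, A., Yannakakis, M.: Polynomial time algorithms for branching Markov decision processes and probabilistic min(max) polynomial Bellman equations. Math. Oper. Res. **45**, 34–62 (2020). arXiv:1202.4798
12. Fischer, A., Herrich, M., Izmailov, A.F., Solodov, M.V.: Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. Comput. Optim. Appl. **63**, 425–459 (2016)
13. Fischer, A., Izmailov, A.F., Jelitte, M.: Newton-type methods near critical solutions of piecewise smooth nonlinear equations. Comput. Optim. Appl. **80**, 587–615 (2021)
14. Fischer, A., Izmailov, A.F., Solodov, M.V.: Local attractors of Newton-type methods for constrained equations and complementarity problems with nonisolated solutions. J. Optim. Theory Appl. **180**, 140–169 (2019)
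15. Griewank, A.: Starlike domains of convergence for Newton's method at singularities. Numer. Math. **35**, 95–111 (1980)
16. Griewank, A., Osborne, M.R.: Analysis of Newton's method at irregular singularities. SIAM J. Numer. Anal. **20**, 747–773 (1983)
17. Guillot, M., Stauffer, G.: The stochastic shortest path problem: a polyhedral combinatorics perspective. Eur. J. Oper. Res. **285**, 148–158 (2020). arXiv:1702.03186
18. Hintermüller, M., Ito, K., Kunisch, K.: The primal-dual active set strategy as a semismooth Newton method. SIAM J. Optim. **13**, 865–888 (2002)
19. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. **167**, 355–379 (2018)
20. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: stability issues. Math. Program. **168**, 475–507 (2018)
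21. Izmailov, A.F., Solodov, M.V.: Newton-Type Methods for Optimization and Variational Problems. Springer, Cham (2014)
22. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
23. Puterman, M.L., Brumelle, S.L.: On the convergence of policy iteration in stationary dynamic programming. Math. Oper. Res. **4**, 60–69 (1979)
24. Rothblum, U.G.: Algebraic eigenspaces of nonnegative matrices. Linear Algebra Appl. **12**, 281–292 (1975)
25. Tamir, A.: Minimality and complementarity properties associated with Z-functions and M-functions. Math. Program. **7**, 17–31 (1974)
26. Vandergraft, J.S.: Newton's method for convex operators in partially ordered spaces. SIAM J. Numer. Anal. **4**, 406–432 (1967)
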